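# Bounded-recall perfect equilibria in mean-field games with private payoff shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many past population states the players of a discounted mean-field game, with finitely many types and actions, must remember in order to play a perfect equilibrium. A Markov perfect equilibrium remembers none. A two-type example shows that over an infinite horizon no finite number need be enough. The answer changes when players receive smoothly distributed private payoff shocks, such as logit shocks of arbitrarily small size. Suppose that the transition kernel does not depend on the population, that every type can be entered, and that population states have full support. We show that the worst-case number of lags over all continuous rewards is then exactly an explicit index $\mu$ of the kernel, for every horizon of at least $\mu+2$ periods. This index is smaller than the number of types, and it equals the controllability index of the kernel whenever some policy has a nonsingular transition matrix. The upper bound needs neither monotonicity nor uniqueness, and extends to a class of population-dependent kernels. For a finite horizon it comes with a backward recursion that never has to backtrack. We compute $\mu$ for models of malware spread.

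## I. Introduction

In a large network, each participant can often observe a running summary of everyone else, such as the fraction of infected machines. A decision rule for such a system should work from any initial condition and should store little data. It is therefore useful to know how much of the history of this summary equilibrium behavior requires.

Anonymous sequential games [2] and mean-field games [3], [4] model these interactions. For each fixed initial distribution, an equilibrium exists under continuity assumptions [5], [6]. Vasal [1] sought a single rule for all initial distributions, depending only on the date, the player's type and the current population state. He characterized these Markov perfect equilibria (MPE) by a backward recursion with one fixed-point equation per step. Perrin et al. [7] proved that such a rule exists when the equilibrium flow from every initial distribution is unique. Without uniqueness, dynamic programming principles hold for the *set* of equilibrium values [8], [9], but they do not produce a single rule.

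The difficulty is familiar from competitive economies [10], [11]. Two equilibrium paths may reach the same state and then have to continue differently, because earlier choices rested on different expectations. The usual remedy is to add endogenous variables, such as continuation values, to the state [12], [13]. These variables are not among the players' observations. The strategies in [1], however, may depend on all past population states. This suggests our question: *can a bounded number of past population states do the work of the continuation values, and how many are needed?*

In the model of [1] the answer is negative. We give a game with two types and two actions in which, over an infinite horizon, no finite number of lags suffices (Theorem 4). It also shows that the existence statement [1, Theorem 5] does not hold as written.

Our main results concern the same model with the private payoff shocks of dynamic discrete choice [14], on population states of full support. Under a structural assumption on the kernel, we define an index $\mu$, smaller than the number of types, and show that $\mu$ lags suffice for every continuous reward (Theorems 1 and 2). For every population-independent kernel in this class, fewer lags fail for some reward once the horizon is at least $\mu+2$ (Theorem 3). To our knowledge, this is the first determination of the recall that mean-field equilibria require in the absence of uniqueness.

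The upper bound combines two known ideas. One is the observation of Hotz and Miller [15] that choice probabilities reveal differences of values. The other is the duality between controllability and observability in linear systems [16]. Together they show that each observed transition of the population signals part of the continuation value, and that $\mu$ transitions signal all of it that mattered to any earlier choice. The finite dependence method of [17] uses a related property of the kernel to express value differences through *future* choice probabilities. Payoff shocks and finite memory also meet in [18], where, in games with sequential moves, they force equilibria to be Markov.

Section II sets up the model. Section III gives the algorithm and its converse, and Section IV treats the game without shocks. Section V works out examples and Section VI concludes. Proofs are in the appendices.

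### A. Notation

We write $z_{s:t}=(z_s,\dots,z_t)$, and $\mathcal P(\mathcal S)$ for the distributions on a finite set $\mathcal S$. Distributions of types are row vectors and value functions are column vectors. For a space $W$ of row vectors and a matrix $P$, we put $WP=\{wP:w\in W\}$. The relation $v\perp W$ means that $wv=0$ for all $w\in W$.

## II. Model and Background

There is a continuum of players, a set $\mathcal X$ of $N_x$ types, and a finite set $\mathcal A$ of at least two actions. The population state is the distribution of types, $z_t\in\mathcal Z=\mathcal P(\mathcal X)$. Let $\mathcal Z^\circ$ be the set of population states with full support.

In period $t$ a player observes $z_{1:t}$, her type $x$, and a private shock $\omega\in\mathbb R^{\mathcal A}$. If she chooses $a$, she receives $R(x,a,z_t)+\omega(a)$, and her next type is drawn from $Q(\cdot|x,a,z_t)$. Shocks are integrable and i.i.d. across players and periods. The case $\omega\equiv0$ is the model of [1]. Rewards are discounted by $\delta\in(0,1)$, over $T$ periods in the game $\mathbb G_T$ and forever in $\mathbb G_\infty$.

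Averaging a decision rule over the shock gives a *prescription* $\gamma:\mathcal X\to\mathcal P(\mathcal A)$. The population then moves by
$$
z_{t+1}=\phi(z_t,\gamma):=z_tP_\gamma(z_t),\qquad P_\gamma(z)(x,x')=\sum_a\gamma(a|x)Q(x'|x,a,z). \tag{1}
$$

### A. Solution concept: perfect equilibrium with recall $k$

A symmetric strategy assigns to every history $z_{1:t}$ a rule for choosing an action from the current type and shock. It has *recall $k$* if this rule depends only on $t$ and the *window* $h_t=z_{\max(1,t-k):t}$. It is *stationary* if the rule depends only on the window.

After any history, a strategy generates a deterministic flow by (1), which no single player can affect. The strategy is a *perfect equilibrium* if, after every history in $(\mathcal Z^\circ)^t$, following it is optimal against that flow for every type. Histories need not be consistent with the strategy, and deviations are unrestricted. A perfect equilibrium with recall $0$ is an MPE on $\mathcal Z^\circ$.

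### B. Assumptions and the recall index

**Assumption 1 (A1).** $R$ and $Q$ are continuous in $z\in\mathcal Z$.

**Assumption 2 (A2).** The function $S(u)=\mathbb E\max_a\{u(a)+\omega(a)\}$ is $C^2$ on $\mathbb R^{\mathcal A}$. At every point, the null space of its Hessian consists of the constant vectors.

Logit shocks of any scale $\varrho>0$ satisfy (A2), with $S(u)=\varrho\log\sum_a e^{u(a)/\varrho}$. This case is equivalent to entropy regularization.

For $z\in\mathcal Z^\circ$ define
$$
W_0=\{0\},\quad W_1=\operatorname{span}\{Q(\cdot|x,a,z)-Q(\cdot|x,b,z):x,a,b\},\quad W_{k+1}=W_1+W_kP_\gamma(z). \tag{2}
$$
The choice of $\gamma$ is immaterial, because the rows of $P_\gamma(z)-P_{\gamma'}(z)$ lie in $W_1$.

**Assumption 3 (A3).**

- (a) Every type can be entered: for each $x'$ and $z\in\mathcal Z^\circ$ there are $x,a$ with $Q(x'|x,a,z)>0$. Here $x=x'$ is allowed.
- (b) The spaces $W_k$ do not depend on $z\in\mathcal Z^\circ$.

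By (a), full-support prescriptions keep the population in $\mathcal Z^\circ$. Part (b) is automatic when $Q$ does not depend on $z$.

The spaces $W_k$ increase and consist of zero-sum vectors. Hence there is a first $\nu\le N_x-1$ with $W_\nu=W_{\nu+1}$, and all later spaces equal $W:=W_\nu$. The number $\nu$ is the *controllability index*. We define the *recall index* by
$$
\mu=\min\{k\ge0:\ W_kP_\gamma(z)=WP_\gamma(z)\text{ for all }z\in\mathcal Z^\circ\text{ and all full-support }\gamma\}. \tag{3}
$$
Clearly $\mu\le\nu$, and (2) gives $W_{\mu+1}=W$. Thus $\mu\in\{\nu-1,\nu\}$. If $P_\gamma(z)$ is nonsingular for some $\gamma$ and some $z\in\mathcal Z^\circ$, then it is so for a nearby full-support $\gamma$, and $\mu=\nu$.

## III. A Methodology to Compute Equilibria with Bounded Recall

We assume (A1)–(A3) in this section. For a continuation value $v\in\mathbb R^{\mathcal X}$, let
$$U_x(z,v)=\big(R(x,a,z)+\delta Q(\cdot|x,a,z)v\big)_{a\in\mathcal A},$$
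and put
$$
B(z,v)(x)=S(U_x(z,v)),\qquad \Gamma(z,v)(\cdot|x)=\nabla S(U_x(z,v)),\qquad F(z,v)=\phi(z,\Gamma(z,v)).
$$
These are the current value, the optimal prescription and the next population state.

The optimal values against a flow $(z_n)_{n\ge s}$ solve $v_n=B(z_n,v_{n+1})$, with $v_{T+1}=0$ in $\mathbb G_T$ and with $(v_n)$ bounded in $\mathbb G_\infty$. We call $(z_n)$ an *equilibrium flow* if $z_{n+1}=F(z_n,v_{n+1})$ for all $n$. In $\mathbb G_T$, flows run up to $z_{T+1}$.

Optimal actions are almost surely unique, so a perfect equilibrium generates equilibrium flows. Each full-support prescription is implemented by a unique rule of the form $\arg\max_a\{u(x,a)+\omega(a)\}$ (see Appendix A), so we describe strategies by their prescriptions. Such a strategy is a perfect equilibrium exactly when, after every history in $\mathcal Z^\circ$, it prescribes $\Gamma(z_n,v_{n+1})$ along the flow it generates.

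Say that $v$ *explains* a string $z_{s:t}$ if, on setting $v_t=v$ and $v_n=B(z_n,v_{n+1})$, we have $z_{n+1}=F(z_n,v_{n+1})$ for $s\le n<t$. In words, players who expected the value $v$ at time $t$ would have produced this string.

**Lemma 1.** *Let $v$ explain a string $z_{s:t}$ in $\mathcal Z^\circ$.*

1. *A vector $v'$ explains $z_{s:t}$ if and only if $v-v'\perp W_{t-s}$.*
2. *Suppose that $v$ and $v'$ lie in the range of $B(z_t,\cdot)$, and that $v'$ explains $z_{\max(s,t-\mu):t}$. Then $v'$ explains all of $z_{s:t}$.*

The proof is in Appendix A. By part 2, two equilibrium flows that share $\mu+1$ consecutive states can be spliced: the past of one followed by the future of the other is again an equilibrium flow.

### A. Backward recursive algorithm for $\mathbb G_T$

Windows now have recall $\mu$ and entries in $\mathcal Z^\circ$. Write $h\oplus z'$ for the window that follows $h$ when the next state is $z'$. We construct an equilibrium generating function $\theta_t[h]$ and values $V_t(h)\in\mathbb R^{\mathcal X}$.

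1. Set $V_{T+1}\equiv0$.
2. For $t=T,\dots,1$ and each time-$t$ window $h$, with last entry $z$, consider the full-support solutions $\tilde\gamma$ of
$$
\tilde\gamma=\Gamma\big(z,V_{t+1}(h\oplus\phi(z,\tilde\gamma))\big). \tag{4}
$$
The *value* of a solution is
$$
B\big(z,V_{t+1}(h\oplus\phi(z,\tilde\gamma))\big). \tag{5}
$$
Choose a solution whose value explains as long a final segment of $h$ as possible. Let $\theta_t[h]$ be this solution and $V_t(h)$ its value.

Equations (4) and (5) are those of [1], with shocks, and with the window in place of the state. The new ingredient is the rule for choosing among solutions.

**Theorem 1.** *Under (A1)–(A3), equation (4) has a solution at every step, however ties were broken at the preceding steps. The resulting strategy is a perfect equilibrium of $\mathbb G_T$ with recall $\mu$.*

The proof is in Appendix B. A fixed-point theorem cannot be applied to (4) directly, because $V_{t+1}$ may be discontinuous.

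### B. Fixed-point equation for $\mathbb G_\infty$

**Theorem 2.** *Under (A1)–(A3), the game $\mathbb G_\infty$ has a stationary, Borel measurable perfect equilibrium $\theta$ with recall $\mu$. With its bounded value function $V$, it satisfies, for every window $h$ with last entry $z$,*
$$
\theta[h]=\Gamma\big(z,V(h\oplus\phi(z,\theta[h]))\big),\qquad V(h)=B\big(z,V(h\oplus\phi(z,\theta[h]))\big). \tag{6}
$$

The proof is in Appendix C.

### C. Converse

For population-independent kernels, the bound is attained by every kernel, and the failure of shorter recall occurs on the equilibrium path.

**Theorem 3 (Converse).** *Assume (A2). Let $Q$ be independent of $z$, satisfy (A3), and have $\mu\ge1$. For every $\delta\in(0,1)$ there are a $C^2$ reward $R$ and two initial states in $\mathcal Z^\circ$ such that the following holds for every horizon $\mu+2\le T\le\infty$. Each of the two states has exactly one equilibrium flow. These flows coincide at times $2,\dots,\mu+1$ and differ at time $\mu+2$. Consequently, no perfect equilibrium has recall less than $\mu$.*

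The proof is in Appendix D. As a special case, we learn which kernels guarantee an MPE.

**Corollary 1.** *Assume (A2), let $Q$ be independent of $z$ and satisfy (A3), and let $3\le T\le\infty$. An MPE on $\mathcal Z^\circ$ exists for every continuous reward if and only if $W_1P_\gamma=\{0\}$ for all $\gamma$, provided that $T\ge\mu+2$.*

*Proof.* By (2), (3) and continuity in $\gamma$, the condition says that $\mu=0$. Apply Theorems 1–3. ∎

The condition means that a player's action has no effect on the distribution of her type two periods later.

## IV. Non-existence without Shocks

The shocks may be arbitrarily small, but they cannot be removed. Let $\mathcal X=\mathcal A=\{0,1\}$, let type $0$ be absorbing, and let
$$
Q(1|1,a)=\alpha_a,\qquad \alpha_0=\tfrac1{16},\quad\alpha_1=\tfrac18. \tag{7}
$$
This kernel satisfies (A3) with $\mu=1$. Under (A2), one lag therefore suffices for every continuous reward.

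**Theorem 4.** *Let $\omega\equiv0$ and let $Q$ be given by (7). For every $\delta\in(0,1)$ there is a Lipschitz reward such that $\mathbb G_T$ has no perfect equilibrium with recall $k$ whenever $T\ge k+3$, and $\mathbb G_\infty$ has no perfect equilibrium with any finite recall.*

The proof is in Appendix E. Without shocks, the population can pass through a long run of strictly optimal actions. These reveal nothing about the continuation value, although earlier choices depended on it.

The case $k=0$ shows that, under continuity alone, the recursion of [1] may have no solution for $T\ge3$, and its infinite-horizon equation may have no bounded solution. The proof of [1, Theorem 5] appeals to [6]. That result provides an equilibrium for each initial distribution separately, and these equilibria need not fit together into one rule.

## V. Example: Cyber Physical Security

In the malware model of [1], a node is healthy or infected. Repair makes it healthy. Without repair, an infected node stays infected, and a healthy one is infected with probability $q$. Here $W_1$ is the whole zero-sum line, and the prescription in which only healthy nodes repair has $P_\gamma=I$. Hence $\mu=1$, even if $q$ is a continuous function of $z$. Under (A2), the previous infection level is enough memory for every continuous reward. For constant $q$, some reward makes it necessary.

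Now let an intrusion pass through $n$ stages, so that $\mathcal X=\{0,\dots,n\}$ with $0$ healthy. A healthy node that chooses protection $a\in\{0,1\}$ enters stage $1$ with probability $q_a(z)<\frac12$. We take $q_a$ continuous, with $q_0\ne q_1$ on $\mathcal Z^\circ$. A node in stage $j\ge1$ advances with probability $\rho_j\in(0,\frac12)$ whatever it does, and stage $n$ advances to $0$. In all other cases the type is unchanged.

Let $\Delta_j$ be the unit mass at $j+1$ (modulo $n+1$) minus the unit mass at $j$, and put $\rho_0=\sum_a\gamma(a|0)q_a(z)$. Then $W_1=\operatorname{span}\{\Delta_0\}$ and, for $j<n$,
$$
\Delta_jP_\gamma(z)=(1-\rho_j)\Delta_j+\rho_{j+1}\Delta_{j+1}.
$$
So $W_k=\operatorname{span}\{\Delta_0,\dots,\Delta_{k-1}\}$ for $k\le n$, and (A3) holds. The matrices $P_\gamma(z)$ are strictly diagonally dominant, hence nonsingular. Therefore $\mu=n=N_x-1$.

Under (A2), $n$ lags always suffice. When $q_0$ and $q_1$ are constant and $T\ge n+2$, some reward requires all of them. If the action also changes each $\rho_j$ within $(0,\frac12)$, then $W_1=W$ and $\mu$ drops to $1$. Giving the players more decisions can thus reduce the memory they need, because each transition then reveals more.

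## VI. Conclusion

With smooth private shocks and under (A3), the last $\mu$ transitions of a full-support population can replace continuation values as state variables. For population-independent kernels, no smaller number works for all rewards and horizons. Without shocks, the required recall can be infinite with only two types.

Our strategies use exact observations of the population state and may be discontinuous. We have not studied their performance in finite populations. We also leave open whether the lower bound persists on an open set of rewards, and what happens when (A3) fails.

## Appendix A: Preliminaries and Proof of Lemma 1

**Properties of $S$.** The function $S$ is convex and nondecreasing, commutes with the addition of constants, and differs from $\max_a u(a)$ by a bounded amount.

Its right derivative in $u(a)$ is the probability that $a$ maximizes $u+\omega$, and its left derivative is the probability that $a$ is the only maximizer. Under (A2), the maximizer is therefore almost surely unique and has law $\nabla S(u)$. Integrating the Hessian gives
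$$
(\nabla S(u)-\nabla S(u'))\cdot(u-u')\ge0,\quad\text{with equality if and only if }u-u'\text{ is constant}. \tag{8}
$$
Each $\partial_aS$ is nonnegative and strictly increasing in $u(a)$, so $\nabla S(u)$ has full support.

Conversely, let $p$ have full support. Then $p\cdot u-S(u)$ is invariant under adding constants, and tends to $-\infty$ as $\max u-\min u\to\infty$. It has a maximizer, at which $\nabla S(u)=p$. By (8) and the inverse function theorem, $\nabla S$ is a $C^1$ diffeomorphism from $\mathbb R^{\mathcal A}$ modulo constants onto the full-support distributions.

For any $v,v'$, the fundamental theorem of calculus gives
$$
B(z,v)-B(z,v')=\delta P_{\bar\gamma}(z)(v-v'),\qquad \bar\gamma=\int_0^1\Gamma(z,v'+r(v-v'))\,dr, \tag{9}
$$
and $\bar\gamma$ has full support. In particular, $B(z,\cdot)$ is a $\delta$-contraction in the sup norm.

**Lemma 2.** *An equilibrium flow starts from every state at every date. The set of equilibrium flows is compact in the product topology. Tails of equilibrium flows are equilibrium flows, and one that starts in $\mathcal Z^\circ$ stays there.*

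*Proof.* This is standard; compare [5], [6]. By contraction, each $v_n$ is a continuous function of the flow. The map that keeps the initial state and replaces each $z_{n+1}$ by $F(z_n,v_{n+1})$ is thus continuous on a product of simplices. The Schauder–Tychonoff theorem gives a fixed point for each initial state, and the set of all fixed points is closed. The last sentence follows from the definition and (A3)(a). ∎

**Proof of Lemma 1.** For $z\in\mathcal Z^\circ$,
$$
\delta\big(F(z,v)-F(z,v')\big)(v-v')=\sum_xz(x)\big(\nabla S(U_x(z,v))-\nabla S(U_x(z,v'))\big)\cdot\big(U_x(z,v)-U_x(z,v')\big).
$$
By (8), the right side vanishes exactly when $Q(\cdot|x,a,z)(v-v')$ is independent of $a$ for every $x$. Therefore
$$
F(z,v)=F(z,v')\iff v-v'\perp W_1\iff\Gamma(z,v)=\Gamma(z,v'). \tag{10}
$$

We prove part 1 by induction on $k=t-s$. The case $k=0$ is trivial. For $k\ge1$, the vector $v'$ explains $z_{s:t}$ if and only if $F(z_{t-1},v')=z_t$ and $B(z_{t-1},v')$ explains $z_{s:t-1}$. By (10), the first condition is $v-v'\perp W_1$. By (9) and the induction hypothesis, the second is $v-v'\perp W_{k-1}P_{\bar\gamma}(z_{t-1})$. By (2), together they say that $v-v'\perp W_k$.

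For part 2 we may assume $t-s>\mu$. Write $v=B(z_t,w)$ and $v'=B(z_t,w')$, so that $v-v'=\delta P_{\bar\gamma}(z_t)(w-w')$ with $\bar\gamma$ of full support. Part 1 gives $v-v'\perp W_\mu$. Hence
$$w-w'\perp W_\mu P_{\bar\gamma}(z_t)=WP_{\bar\gamma}(z_t).$$
So $v-v'\perp W$, and part 1 shows that $v'$ explains $z_{s:t}$. ∎

## Appendix B: Proof of Theorem 1

We show by backward induction that $V_t$ is well defined and has the following property.

> $(I_t)$ Let $s\le t$, let $z_{s:T+1}$ be an equilibrium flow in $\mathcal Z^\circ$, and let $z_{1:s-1}$ be arbitrary states in $\mathcal Z^\circ$. If $h_t$ is the window of $z_{1:t}$, then $V_t(h_t)$ explains $z_{s:t}$.

Property $(I_{T+1})$ is the definition of an equilibrium flow. Assume $(I_{t+1})$, and fix a time-$t$ window $h$.

Let $z_{r:T+1}$ be any equilibrium flow such that $z_{r:t}$ is a final segment of $h$. By $(I_{t+1})$, the vector $w=V_{t+1}(h\oplus z_{t+1})$ explains $z_{r:t+1}$. Thus $\tilde\gamma=\Gamma(z_t,w)$ satisfies $\phi(z_t,\tilde\gamma)=z_{t+1}$. It therefore solves (4), and its value $B(z_t,w)$ explains $z_{r:t}$. By Lemma 2, such a flow exists with $r=t$. So (4) has a solution, and $V_t(h)$ is defined.

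Now take a flow as in $(I_t)$, and apply the preceding paragraph to its tail from $r=\max(s,t-\mu)$. Some solution has a value that explains $z_{r:t}$. By the selection rule, $V_t(h_t)$ also explains $z_{r:t}$. The flow's own value $v_t$ explains $z_{s:t}$, and both vectors lie in the range of $B(z_t,\cdot)$. Part 2 of Lemma 1 gives $(I_t)$.

Finally, follow $\theta$ after any history. By (5), the vectors $V_n(h_n)$ are the optimal values against the generated flow. By (4), the prescriptions are the optimal ones. ∎

## Appendix C: Proof of Theorem 2

Call a finite string in $\mathcal Z^\circ$ *feasible* if some equilibrium flow begins with it. By Lemma 2, single states are feasible, and so are final segments of feasible strings.

Given a window $h$ with last entry $z$, let $h^*$ be its longest feasible final segment. Choose an equilibrium flow that begins with $h^*$, and let $w(h)$ be its value at the first date after $h^*$. Put $\theta[h]=\Gamma(z,w(h))$.

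For each length, the pairs formed by an initial segment of an equilibrium flow and the next value make up a compact set. We may therefore take $w(h)$ to be the lexicographically least admissible value, and this makes $\theta$ Borel.

Follow $\theta$ after an arbitrary history $z_{1:t}$, and write $h_t^*=z_{s:t}$. We claim that $z_{s:n}$ is feasible for all $n\ge t$. Suppose this holds for $n$, and write $h_n^*=z_{r:n}$. Then $n-\mu\le r\le\max(s,n-\mu)$, and the flow chosen at $h_n$ begins with $z_{r:n+1}$.

If $r\le s$, then $z_{s:n+1}$ is feasible. Otherwise $r=n-\mu$. Let $v$ be the time-$n$ value of an equilibrium flow beginning with $z_{s:n}$, and let $v'$ be the time-$n$ value of the chosen flow. By part 2 of Lemma 1, $v'$ explains $z_{s:n}$. Hence $z_{s:n}$, followed by the rest of the chosen flow, is an equilibrium flow. Again $z_{s:n+1}$ is feasible, and the claim follows.

The set of equilibrium flows is closed, so $(z_n)_{n\ge s}$ is an equilibrium flow. Let $(v_n)$ be its values. For $n\ge t$ we have $F(z_n,w(h_n))=z_{n+1}=F(z_n,v_{n+1})$. By (10), $\theta[h_n]=\Gamma(z_n,v_{n+1})$, so $\theta$ is a perfect equilibrium. Defining $V(h)$ as the optimal value against the flow generated from $h$ gives (6). ∎

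## Appendix D: Proof of Theorem 3

We look for a payoff at time $\mu+2$ that affects choices at times $1$ and $\mu+1$, but at no time in between. We then arrange that it is paid on one flow and not on the other. Write $(Qv)(x,a)=Q(\cdot|x,a)v$.

**Step 1: the payoff direction.** By (3), there is a full-support $\gamma^\circ$ such that $P=P_{\gamma^\circ}$ satisfies $W_{\mu-1}P\subsetneq W_\mu P$.

Also $W_1\not\subset W_{\mu-1}P$. Otherwise (2) would give $W_\mu=W_{\mu-1}P$, and comparing dimensions would give $W_\mu=W_{\mu-1}$.

A vector space is not a union of two proper subspaces. So there is a vector $\eta\perp W_{\mu-1}P$ that is orthogonal neither to $W_\mu P$ nor to $W_1$. Put $e_t=(\delta P)^{\mu+2-t}\eta$. Since $W_k=\sum_{j<k}W_1P^j$,
$$
e_2\not\perp W_1,\qquad e_t\perp W_1\quad(3\le t\le\mu+1),\qquad e_{\mu+2}=\eta\not\perp W_1. \tag{11}
$$

**Step 2: a reference path that does not return.** Split the row vectors as $L_0\oplus L_1$, the invariant subspaces of $P$ belonging to eigenvalues of modulus less than one and equal to one, respectively. Choose a seminorm $|\cdot|_*$ that vanishes exactly on $L_1$, and $\lambda\in(0,1)$, such that $|wP|_*\le\lambda|w|_*$ for all $w$.

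For each $z\in\mathcal Z^\circ$ there are prescriptions $\gamma$ arbitrarily close to $\gamma^\circ$ with $|zP_\gamma P|_*>0$. There are two cases.

- Suppose $P$ has a transient state. Every vector in $L_1$ vanishes there, whereas $zP_\gamma P\in\mathcal Z^\circ$.
- Suppose it has none. For each $x$, all the distributions $Q(\cdot|x,a)$ are supported in one cyclic class of $P$, so $W_1\subset L_0$. By (11), $W_1P$ is a nonzero subspace of $L_0$. The affine map $\gamma\mapsto zP_\gamma P$ has direction space $W_1P$, so it takes values outside $L_1$ on a dense set.

Choose $m_1\in\mathcal Z^\circ$ with $|m_1P|_*>0$. For $t=1,\dots,\mu$, choose a full-support $\gamma_t$ near $\gamma^\circ$ such that $m_{t+1}=m_tP_{\gamma_t}$ satisfies $|m_{t+1}|_*<|m_t|_*$ and $|m_{t+1}P|_*>0$. Put $\gamma_{\mu+1}=\gamma^\circ$ and $m_{\mu+2}=m_{\mu+1}P$. Then
$$
|m_1|_*>|m_2|_*>\dots>|m_{\mu+2}|_*>0. \tag{12}
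$$
Choose $u_t\in\mathbb R^{\mathcal X\times\mathcal A}$ with $\nabla S(u_t(x,\cdot))=\gamma_t(\cdot|x)$ for all $x$.

There are pairs $(y',\gamma')$ arbitrarily close to $(m_1,\gamma_1)$ with $y'\in\mathcal Z^\circ$, $y'\ne m_1$ and $y'P_{\gamma'}=m_2$. If $P_{\gamma_1}$ is singular, take $\gamma'=\gamma_1$ and add to $m_1$ a small left null vector, which necessarily has zero sum. If it is nonsingular, take $\gamma'$ near $\gamma_1$ with $m_1P_{\gamma'}\ne m_2$, and put $y'=m_2P_{\gamma'}^{-1}$. By Appendix A, $\gamma'$ is induced by some $u'$ close to $u_1$.

**Step 3: an auxiliary system.** For $u\in\mathbb R^{\mathcal X\times\mathcal A}$ define
$$
B_u(v)(x)=S\big((u+\delta Qv)(x,\cdot)\big)-S\big(u(x,\cdot)\big),\qquad\Gamma_u(v)(\cdot|x)=\nabla S\big((u+\delta Qv)(x,\cdot)\big).
$$
Let $d_x=\delta(Q\eta)(x,\cdot)$, and let $f\in\mathbb R^{\mathcal X}$ be a vector to be chosen below. Take parameters $s\in\mathbb R$ and $p=(y,u,c)\in\mathcal Z^\circ\times\mathbb R^{\mathcal X\times\mathcal A}\times\mathbb R^{\mathcal X}$, and consider
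$$
z_1=y,\quad v_{\mu+2}=s\eta,\quad v_t=B_{\hat u_t}(v_{t+1}),\quad z_{t+1}=\phi\big(z_t,\Gamma_{\hat u_t}(v_{t+1})\big)\quad(1\le t\le\mu+1). \tag{13}
$$
Here $\hat u_1=u$, $\hat u_t=u_t$ for $2\le t\le\mu$, and
$$
\hat u_{\mu+1}(x,\cdot)=u_{\mu+1}(x,\cdot)+\big((z_{\mu+1}-m_{\mu+1})f-c(x)\big)d_x. \tag{14}
$$

A guess $\zeta$ for $z_{\mu+1}$ in (14) determines all the $v_t$, and then determines a state $\Phi(\zeta,p,s)$ at time $\mu+1$. So (13) reduces to the $C^1$ equation $\zeta=\Phi(\zeta,p,s)$. When $s=0$, all $v_t$ vanish and $\Phi$ does not depend on $\zeta$. At $p^\circ=(m_1,u_1,0)$ and $s=0$, the solution is the reference path.

By the implicit function theorem, for $(p,s)$ in an open neighborhood $\mathcal N$ of $(p^\circ,0)$, the system has exactly one solution with $z_{\mu+1}$ in a fixed neighborhood of $m_{\mu+1}$. This solution is $C^1$ in $(p,s)$. Define $\psi(p,s)=\delta z_{\mu+2}\eta$.

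Let dots denote derivatives in $s$ at $(p^\circ,0)$. Since $B_u(0)=0$ for every $u$, we have $\dot v_t=\delta P_{\gamma_t}\dot v_{t+1}$. By (11) and $\gamma_{\mu+1}=\gamma^\circ$, this gives $\dot v_t=e_t$ for $2\le t\le\mu+2$. By (A2) and (11),
$$
\dot z_2e_2=\delta\sum_xm_1(x)\,(Qe_2)(x,\cdot)^{\top}\nabla^2S(u_1(x,\cdot))\,(Qe_2)(x,\cdot)>0.
$$
For $2\le t\le\mu$, the prescription has zero derivative by (11). Hence $\dot z_{t+1}=\dot z_tP_{\gamma_t}$ and $\delta\dot z_{t+1}e_{t+1}=\dot z_te_t$. It follows that $\dot z_{\mu+1}$ is nonzero and does not depend on $f$. Finally,
$$
\dot\psi=\dot z_{\mu+1}e_{\mu+1}+\kappa\,(1+\dot z_{\mu+1}f),\qquad\kappa=\sum_xm_{\mu+1}(x)\,d_x^{\top}\nabla^2S(u_{\mu+1}(x,\cdot))\,d_x.
$$
Here $\kappa>0$ because $\eta\not\perp W_1$.

Choose $f$ so that $\dot\psi=0$, and shrink $\mathcal N$ so that $|\partial_s\psi|\le\kappa/5$ on it. Then fix $(y',u')$ as in Step 2, with $((y',u',0),0)\in\mathcal N$ and $|y'|_*>|m_2|_*$.

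**Step 4: two solutions with a common window.** Let $\varepsilon>0$ be small. For each $x$, choose $c(x)\in[0,\varepsilon]$ such that
$$
S\big(u_{\mu+1}(x,\cdot)+(\varepsilon-c(x))d_x\big)-S\big(u_{\mu+1}(x,\cdot)-c(x)d_x\big)=\varepsilon e_{\mu+1}(x). \tag{15}
$$
This is possible because $e_{\mu+1}(x)=\nabla S(u_{\mu+1}(x,\cdot))\cdot d_x$. By convexity, the left side is at least the right side at $c(x)=0$, and at most the right side at $c(x)=\varepsilon$. Put
$$
p=(m_1,u_1,c),\qquad p'=(y',\,u'-\varepsilon\delta Qe_2,\,c).
$$
For small $\varepsilon$, both $(p,s)$ and $(p',s)$ lie in $\mathcal N$ for all $s\in[0,\varepsilon]$.

The solution at $(p,0)$ has $z_t=m_t$ for $2\le t\le\mu+1$. So does the solution at $(p',\varepsilon)$. Indeed, the guess $\zeta=m_{\mu+1}$ gives $v_{\mu+1}=\varepsilon e_{\mu+1}$ by (15). By (11), we then have exactly $v_t=\varepsilon e_t$ and prescription $\gamma_t$ for $2\le t\le\mu$. The first prescription is $\gamma'$, so the guess is confirmed.

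Write $\psi_0=\psi(p,0)$. Since both solutions pass through $m_{\mu+1}$,
$$
\psi(p',\varepsilon)-\psi_0=\sum_xm_{\mu+1}(x)\int_{-c(x)}^{\varepsilon-c(x)}d_x^{\top}\nabla^2S\big(u_{\mu+1}(x,\cdot)+rd_x\big)d_x\,dr=\kappa\varepsilon+o(\varepsilon).
$$
For small $\varepsilon$, the bound on $\partial_s\psi$ therefore gives
$$
\psi(p,s)\le\psi_0+\tfrac15\kappa\varepsilon,\qquad\psi(p',s)\ge\psi_0+\tfrac35\kappa\varepsilon\qquad(0\le s\le\varepsilon). \tag{16}
$$

**Step 5: the reward.** Choose $\ell$ with $\lambda|m_{\mu+2}|_*<\ell<|m_{\mu+2}|_*$, and let $K=\{z\in\mathcal Z:|z|_*\le\ell\}$. By (12), there are pairwise disjoint closed balls $O',O_1,\dots,O_{\mu+2}$ in $\mathcal Z^\circ\setminus K$, centered at $y',m_1,\dots,m_{\mu+2}$. They do not depend on $\varepsilon$. Call the concentric balls of half the radius their *cores*.

Choose a smooth function $z\mapsto u[z]\in\mathbb R^{\mathcal X\times\mathcal A}$ that equals:

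- $u'-\varepsilon\delta Qe_2$ on the core of $O'$;
- $u_t$ on the core of $O_t$, for $1\le t\le\mu$;
- the expression (14), with $z$ in place of $z_{\mu+1}$, on the core of $O_{\mu+1}$;
- $u_{\mu+1}$ outside $O'\cup O_1\cup\dots\cup O_{\mu+1}$.

Choose a smooth $g:\mathcal Z\to[0,\varepsilon]$ supported in $O_{\mu+2}$. On the core of that ball, require $g(z)=0$ when $\delta z\eta\le\psi_0+\frac15\kappa\varepsilon$, and $g(z)=\varepsilon$ when $\delta z\eta\ge\psi_0+\frac35\kappa\varepsilon$. Define
$$
R(x,a,z)=u[z](x,a)-S\big(u[z](x,\cdot)\big)+g(z)\eta(x).
$$
Then $B(z,v)=g(z)\eta+B_{u[z]}(v)$ and $\Gamma(z,v)=\Gamma_{u[z]}(v)$. Against any flow, and for any horizon, $\|v_t\|_\infty\le\varepsilon\|\eta\|_\infty/(1-\delta)$.

Consider any equilibrium flow from $m_1$ or $y'$. The $O(\varepsilon)$ terms below are uniform in the flow and the horizon. By induction on $t$, for small $\varepsilon$ the state $z_t=m_t+O(\varepsilon)$ lies in the core of $O_t$ for $2\le t\le\mu+2$.

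On $O_{\mu+2}$ and on $K$, the prescription is $\gamma^\circ+O(\varepsilon)$, so there $|z_{t+1}|_*\le\lambda|z_t|_*+O(\varepsilon)$. For small $\varepsilon$, the flow thus enters $K$ at time $\mu+3$ and stays there.

Consequently $g(z_t)=0$ for $t\ne\mu+2$, and $v_{\mu+2}=s\eta$ with $s=g(z_{\mu+2})\in[0,\varepsilon]$. Up to time $\mu+2$, the flow is therefore the local solution of (13) at $(p,s)$ or at $(p',s)$. By (16) and the choice of $g$, we must have $s=0$ when starting from $m_1$, and $s=\varepsilon$ when starting from $y'$. All later values vanish, so the rest of each flow is determined as well.

The two flows exist by Lemma 2, and we have shown that they are unique. By Step 4 they agree at times $2,\dots,\mu+1$, and by (16) they differ at time $\mu+2$. A strategy with recall less than $\mu$ sees the same window on both at time $\mu+1$, so it cannot generate both. ∎

## Appendix E: Proof of Theorem 4

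Use the coordinate $\xi=-\log_2z(1)$. Type $0$ receives no reward. For functions $g$ and $\tau$ specified below, let
$$
R(1,a,z)=g(\xi)-\delta\alpha_a\tau(\xi)-\max_b\{-\delta\alpha_b\tau(\xi)\},
$$
with $R=0$ when $z(1)=0$. Against any flow, the optimal value $D_t$ of type $1$ satisfies
$$
D_t=g(\xi_t)+\max_a\{\delta\alpha_a(D_{t+1}-\tau(\xi_t))\}-\max_a\{-\delta\alpha_a\tau(\xi_t)\}=g(\xi_t)+\beta_tD_{t+1} \tag{17}
$$
for some $\beta_t\in[\delta/16,\delta/8]$. We always have $\xi_{t+1}\in[\xi_t+3,\xi_t+4]$. In equilibrium,
$$
D_{t+1}>\tau(\xi_t)\ \Rightarrow\ \xi_{t+1}=\xi_t+3,\qquad D_{t+1}<\tau(\xi_t)\ \Rightarrow\ \xi_{t+1}=\xi_t+4. \tag{18}
$$

**The reward.** For $k\ge0$, put $\vartheta_k=\frac12(\delta/16)^{k+1}$. Choose continuous piecewise linear functions $g_k$ and $\tau_k$, supported in $[-5,4k+5]$, with $|g_k|\le1$ and the following properties.

- $\tau_k(-3)=\vartheta_k$ and $\tau_k(-4)=-\vartheta_k$.
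- For $|s|\le\frac14$, we have $\tau_k(4j+s)=2$ for $0\le j<k$, and $\tau_k(4k+s)=-16s$.
- $g_k(s)=0$ for $|s|\le\frac18$, $\ sg_k(s)\ge0$ for $|s|\le\frac14$, and $g_k(s)=\operatorname{sign}s$ for $\frac14\le|s|\le1$.
- For $|s|\le\frac14$, we have $g_k(4j+s)=0$ for $1\le j\le k$, $\ g_k(4k+3+s)=1$, and $g_k(4k+4+s)=-1$.

Let
$$g=\sum_kc_k\,g_k(\cdot-n_k),\qquad \tau=\sum_kc_k\,\tau_k(\cdot-n_k).$$
The $n_k$ increase so that the blocks $[n_k-5,n_k+4k+5]$ are disjoint subsets of $(0,\infty)$. The $c_k>0$ decrease so fast that $g$ and $\tau$ are Lipschitz functions of $z(1)\in[0,1]$, vanishing at $0$. Then $R$ is Lipschitz.

Fix $k$, write $r_t=\xi_t-n_k$, and divide all rewards by $c_k$. A flow that starts in block $k$ meets no earlier block, so $|g|\le1$ along it. By (17), $|D_t|\le\frac87$ and $|D_t-g(\xi_t)|\le\frac17$ for $t\le T$. Assume $k+3\le T\le\infty$.

**The flow from $r_1=-3$.** Put $s=r_2\in[0,1]$. We claim that $D_2>\vartheta_k$ in equilibrium. If $s\ge\frac14$, then $D_2\ge\frac67>\vartheta_k$.

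Suppose that $s<\frac14$. Since $2>\frac87$, (18) forces $r_{2+j}=4j+s$ for $0\le j\le k$. Hence
$$
D_2=g_k(s)+\beta D_{k+3},\qquad\beta=\beta_2\cdots\beta_{k+2}\ge2\vartheta_k. \tag{19}
$$
If $D_{k+3}\le-16s$, then $s\le\frac1{14}$, so $g_k(s)=0$ and $D_2\le0<\tau_k(-3)$. By (18) this gives $s=1$, a contradiction. Hence $D_{k+3}>-16s$, and $r_{k+3}=4k+3+s$. It follows that $D_{k+3}\ge\frac67$, and (19) gives $D_2\ge\frac{12}7\vartheta_k$. This proves the claim.

By (18), the claim forces $s=0$. Every equilibrium flow from $r_1=-3$ therefore begins
$$
-3,\ 0,\ 4,\ \dots,\ 4k,\ 4k+3 .
$$

**The flow from $r_1=-4$.** Now $s=r_2\in[-1,0]$, and we claim that $D_2<-\vartheta_k$. If $s\le-\frac14$, then $D_2\le-\frac67$.

Otherwise (19) holds. If $D_{k+3}\ge-16s$, then $|s|\le\frac1{14}$ and $D_2\ge0>\tau_k(-4)$. This gives $s=-1$, a contradiction. Hence $D_{k+3}<-16s$ and $r_{k+3}=4k+4+s$. Then $D_{k+3}\le-\frac67$ and $D_2\le-\frac{12}7\vartheta_k$, as claimed.

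Again (18) forces $s=0$, and every equilibrium flow from $r_1=-4$ begins
$$
-4,\ 0,\ 4,\ \dots,\ 4k,\ 4k+4 .
$$

At time $k+2$ the two flows have the same window $z_{2:k+2}$, and their next states differ. No strategy with recall $k$ generates both. The reward does not depend on $k$, so the theorem follows. ∎
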